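# Uniform convergence of best entropy estimates for Lipschitz densities with zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_n$ be the best Boltzmann–Shannon entropy estimate of a density $\bar x$ from its moments of degree at most $n$. For trigonometric moments, it is shown that $\|x_n-\bar x\|_\infty=o(n^{-1/2})$ for every nonnegative periodic Lipschitz density, whatever its zero set. Over nonnegative densities in a Hölder ball of order $\alpha$, $1\le\alpha<2$, the worst error has exact order $n^{-\alpha/2}$. For algebraic moments on an interval, uniform convergence holds for every nonnegative Lipschitz density that is positive at both endpoints. In both problems the estimates can be unbounded for a density that has one zero and is Hölder continuous of every order below one. In the algebraic problem they can also be unbounded for a $C^\infty$ density that vanishes at an endpoint.

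**Key words.** moment problem, entropy, uniform convergence, Fejér–Riesz factorization

**AMS subject classifications.** 41A25, 42A10, 44A60, 94A17

## 1. Introduction

Let $\bar x\ge0$ be continuous and not identically zero, and put $I(x):=\int x\log x$. The best entropy estimate $x_n$ solves

$$
(\mathrm P_n)\qquad
\begin{cases}
\text{minimize} & I(x)\\
\text{subject to} & \int (x-\bar x)\,q=0\ \text{ for all polynomials $q$ of degree at most $n$},\\
& 0\le x\in L_1 .
\end{cases}
$$

The polynomials are either trigonometric on the circle $[-\pi,\pi]$ or algebraic on $[0,1]$, and the measure is Lebesgue measure. The solution exists and has the form $x_n=e^{p_n}$ with $\deg p_n\le n$ [3, Theorem 4.2 and the remarks before it]. It is the only feasible function of this form.

Borwein and Lewis [3] proved that $x_n\to\bar x$ in $L_1$. They also proved uniform convergence when $\bar x$ is **strictly positive** and is $C^1$ (trigonometric case, with error $o(n^{-1/2})$) or $C^2$ (algebraic case). Barron and Sheu [1] treated log-densities with square integrable derivatives, by a perturbation argument that also controls the uniform norm. Uniform convergence for other entropies was studied in [2] and [4]. As far as we know, every published uniform convergence theorem for $(\mathrm P_n)$ requires $\bar x$ to be bounded away from zero. The proofs compare $p_n$ uniformly with $\log\bar x$, which is impossible once $\bar x$ has a zero.

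We remove this restriction from the uniform convergence theorem of [3], except at the endpoints of the interval, where it cannot be removed. For the trigonometric problem we prove that

$$
\|x_n-\bar x\|_\infty\le C\left(\sqrt{L\,\big(I(\bar x)-I(x_{\lfloor n/2\rfloor})\big)}+L\,\frac{\log n}{n}\right),\qquad n\ge2, \tag{1}
$$

for every nonnegative periodic Lipschitz $\bar x$. Here $L=\max\{\|\bar x\|_\infty,\|\bar x'\|_\infty\}$ and $C$ is absolute (Theorem 5.1). In particular, the rate $o(n^{-1/2})$ holds with no positivity assumption. For the algebraic problem we prove uniform convergence, without a rate, for nonnegative Lipschitz $\bar x$ with $\bar x(0)\bar x(1)>0$ (Theorem 5.4).

The difficulty is that $x_n$ might form tall narrow spikes where $\bar x$ is small. After some preliminaries in §2, we construct in §3 test polynomials adapted to such a spike, and in §4 we use them to bound its height. The convergence theorems follow in §5. In §6 we show that the trigonometric worst-case rates are exact. We also show that unbounded spikes occur below Lipschitz smoothness on the Hölder scale, and at a vanishing endpoint.

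Several devices have antecedents. Dividing a polynomial by one of its factors to obtain a test function is familiar from Gaussian quadrature. Integrating by parts against a divided difference is akin to the ladder operator method for orthogonal polynomials [5]. Our lower bound for a singular integral at an extremal point is in the spirit of [6].

## 2. The entropy gap

We place both problems on the circle. Let $T_n$ be the real trigonometric polynomials of degree at most $n$, and let $d\mu=\rho\,d\theta$. In the trigonometric case put $\rho=1$ and $f=\bar x$. In the algebraic case substitute $s=\sin^2(\theta/2)$, and put $\rho=|\sin\theta|$ and $f(\theta)=\bar x(s)$. In either case $p_n\in T_n$, and $h:=x_n-f$ satisfies

$$
\int hq\,d\mu=0\qquad(q\in T_n). \tag{2}
$$

Throughout, $n\ge2$, $k:=\lfloor n/2\rfloor$, and $h^\pm$ are the positive and negative parts of $h$. The letters $c,C$ denote positive constants, and $\asymp$ denotes comparability up to such constants.

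Put $\Phi(u,v):=u\log(u/v)-u+v$. We use the standard bounds $(\sqrt u-\sqrt v)^2\le\Phi(u,v)\le(u-v)^2/v$. Written without arguments, $\Phi$ means $\Phi(f,x_n)$. The entropy gap is

$$
D_n:=\int\Phi\,d\mu=\int (f\log f-x_n\log x_n)\,d\mu .
$$

**Lemma 2.1.** (a) *For $g\in T_n$,*
$$
D_n\le\int\Phi(f,e^g)\,d\mu,\qquad \int|h(p_n-g)|\,d\mu\le2\int\Phi(f,e^g)\,d\mu .
$$
(b) *If $\lambda>0$, $x_n\le W\le f+2\lambda$ and $t=\log(W/x_n)$, then*
$$
h^+t\le\frac{4\lambda^2}{f+\lambda},\qquad |h|t\le C\Phi+C\lambda\sqrt{\frac{\Phi}{f+\lambda}} . \tag{3}
$$

*Proof.* (a) We use the identity behind Csiszár's Pythagorean theorem [7]:
$$
-h(p_n-g)=\Phi(f,e^g)-\Phi(f,x_n)-\Phi(x_n,e^g).
$$
The left side has integral zero and is at most $\Phi(f,e^g)$. Both claims follow.

(b) Put $d=\sqrt{f+2\lambda}-\sqrt f\le2\lambda/\sqrt{f+\lambda}$, and note that $t\le2(\sqrt W-\sqrt{x_n})/\sqrt{x_n}$. If $h>0$, then $ht\le4(\sqrt{x_n}-\sqrt f)(\sqrt W-\sqrt{x_n})\le d^2$. If $x_n\ge f/2$, then $|h|t\le C\sqrt\Phi\,(d+\sqrt\Phi)$. If $x_n<f/2$, then both $f$ and $f\log(f/x_n)$ are at most $C\Phi$, and $|h|t\le f\log(f/x_n)+2d\sqrt f$. □

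For Lipschitz $f$ put $N_1(f):=\max\{\|f\|_\infty,\|f'\|_\infty\}$. For $1<\alpha<2$ let $N_\alpha(f)$ be the larger of $N_1(f)$ and the Hölder constant of $f'$ of order $\alpha-1$. Let $J_n\in T_k$ be a Jackson kernel: it is even and nonnegative, $\int J_n=1$, and $\int y^2J_n(y)\,dy\le Cn^{-2}$. For $\lambda>0$ define

$$
g_\lambda:=J_n*\log(f+\lambda)\in T_k,\qquad W_\lambda:=e^{g_\lambda}\ge\lambda .
$$

The next lemma is a routine smoothing estimate.

**Lemma 2.2.** (a) *If $1\le\alpha<2$, $N_\alpha(f)\le1$ and $\lambda\ge n^{-\alpha}$, then $|W_\lambda-f-\lambda|\le C_\alpha n^{-\alpha}$. Hence $D_k\le C_\alpha n^{-\alpha}$. If $\alpha=1$, then also $|W_\lambda'|\le C$.*

(b) *If $f$ is Lipschitz, there are $\tilde p_n\in T_k$, even if $f$ is even, with $\|\tilde p_n\|_\infty=O(\log n)$ and $\int\Phi(f,e^{\tilde p_n})\,d\mu=o(1/n)$. Hence $D_n\le D_k=o(1/n)$.*

*Proof.* (a) Fix $\theta$, and put $v=f(\theta)+\lambda$ and $r=v^{1/\alpha}\ge1/n$. Let $b=0$ if $\alpha=1$, and $b=f'(\theta)$ otherwise. Then $|f(\theta+y)-f(\theta)-by|\le|y|^\alpha$, and nonnegativity at $y=\pm r$ gives $|b|r\le2v$.

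Consider $\log\big((f(\theta+y)+\lambda)/v\big)$. For $|y|\le r/8$ it equals $by/v+O((|y|/r)^\alpha)$. For $|y|>r/8$ it lies between $-\alpha\log(nr)$ and $C(|y|/r)^\alpha$. Since $J_n$ is even,
$$
|g_\lambda(\theta)-\log v|\le C(nr)^{-\alpha}+C(nr)^{-2}\log(nr)\le C_\alpha n^{-\alpha}/v .
$$
Exponentiating gives the first claim. The second follows from Lemma 2.1(a) with $\lambda=n^{-\alpha}$. If $\alpha=1$, then
$$
|g_\lambda'|\le J_n*(f+\lambda)^{-1}\le 2/v+C(nv)^{-2}/\lambda\le C/v,
$$
which gives the third.

(b) By scaling assume $N_1(f)\le1$. Take $\lambda=\varepsilon/n$ with $0<\varepsilon\le1$. Where $f\ge1/n$, the preceding argument applies with $\log(nr/\varepsilon)$ in place of $\log(nr)$. Elsewhere $W_\lambda\le W_{1/n}\le C/n$. Thus $|W_\lambda-f|\le C_\varepsilon/n$. It follows that $n\Phi(f,W_\lambda)$ is uniformly bounded, and tends to zero where $f>0$.

At almost every zero of $f$ we have $f'=0$, and there Jensen's inequality gives
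$$
n\Phi(f,W_\lambda)=nW_\lambda\le\varepsilon+nJ_n*f\to\varepsilon .
$$
So $\limsup n\int\Phi(f,W_\lambda)\,d\mu\le2\pi\varepsilon$. Now let $\varepsilon$ tend to zero sufficiently slowly with $n$. □

## 3. Test polynomials

Let $0\le P\in T_n$, $P\not\equiv0$. By the Fejér–Riesz theorem, adding zeros at the origin if necessary,
$$
P(\theta)=|Q_P(e^{i\theta})|^2,\qquad Q_P(z)=\gamma\prod_{j=1}^n(z-z_j),\qquad |z_j|\le1 .
$$
The modulus of each factor increases along rays in $|z|\ge1$. Put $d_j:=|1-z_j|$ and $M_P(y):=|Q_P(1+y)|^2$ for $y\ge0$. Since $2\operatorname{Re}(1-z_j)\ge d_j^2$,

$$
M_P(y)\ge|\gamma|^2\prod_j\big(y^2+(1+y)d_j^2\big)\ge(1+y)^nP(0). \tag{4}
$$

Since $|2z_j(1-\cos\theta)|\le\theta^2$,

$$
P(\theta)P(-\theta)=|\gamma|^4\prod_j\big|(1-z_j)^2+2z_j(1-\cos\theta)\big|^2\le M_P(|\theta|)^2 . \tag{5}
$$

If $P(0)=0$, then some $z_j$ equals $1$, so $M_P(y)/y^2$ is nondecreasing.

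For $y>0$ define a polynomial and a weight by
$$
F_{P,y}(z):=\frac{y}{1+y-z}\left(1-\frac{Q_P(z)}{Q_P(1+y)}\right),\qquad
\omega_y(\theta):=\frac{y^2}{|1+y-e^{i\theta}|^2}.
$$
We have $\omega_y\le1$, and $\omega_y\asymp y^2/(y^2+\theta^2)$ for $|\theta|\le\pi$. Functions of $z$ are regarded as functions of $\theta$ through $z=e^{i\theta}$.

**Lemma 3.1.** *Suppose $0\le t\in T_n$, $t(0)=0$, $\eta>0$, $0<\delta\le1/10$ and $M_t(\delta/2)\ge1600\eta$. Then there is $0<\sigma\le\min\{\delta/2,C/n\}$ with the following properties.*

(a) *$t(\theta)\le C\eta\theta^2/\sigma^2$ for $|\theta|\le\sigma$.*

(b) *Some $q\in T_n$ satisfies $0\le q\le C\omega_\sigma(\omega_\delta+t/\eta)$ everywhere, and $q\ge c$ on $\{|\theta|\le\sigma,\ t\le\eta/16\}$.*

(c) *The zeros of $Q_t$ satisfy $\big|\sum_j(1+\delta-z_j)^{-1}\big|\le C/\sigma$.*

*Proof.* Put $F=F_{t,\delta}$, $P=|F|^2+t/\eta$ and $E=Q_P$. Since $M_t(\delta)\ge\eta$ and $(1-u)^2+u^2\ge1/2$,
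$$
P(0)=1,\qquad \omega_\delta/2\le P\le2\omega_\delta+3t/\eta .
$$
Thus $E$ has no zeros in $|z|\ge1$, and the maximum principle gives $|Q_t|^2\le\eta|E|^2$ there. Hence $M_P(\sigma)=1600$ for some $\sigma\le\delta/2$. By (4), $\sigma\le C/n$.

We have $|F(1+\sigma)|\le4$, so $a:=F(1+\sigma)/E(1+\sigma)$ satisfies $|a|\le1/10$. The polynomial $F-aE$ vanishes at $1+\sigma$, so $q:=\omega_\sigma|F-aE|^2$ belongs to $T_n$. Clearly $q\le C\omega_\sigma P$. On the set in (b) we have $|F|^2\ge1/4$ and $|E|^2\le2|F|^2$, so $q\ge c$. This proves (b).

The function
$$
V(z):=\log\big(2\delta^{-2}|E(z)|^2\,|(1+\delta)z-1|^2\big)
$$
is harmonic in $|z|>1$, nonnegative on $|z|=1$, and tends to $+\infty$ at infinity. It is therefore nonnegative. Also $V(1+\sigma)\le C$ and $|Q_t|^2\le\eta e^V$. Harnack's inequality for $V(e^\zeta)$ in $\operatorname{Re}\zeta>0$ gives
$$
V((1+\sigma)e^{i\theta})\le C\quad(|\theta|\le\sigma),\qquad V(z)\le C\delta/\sigma\quad(|z-1-\delta|\le\delta/2).
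$$
The first bound implies (a), because $|Q_t(z)/(z-1)|$ is nondecreasing along rays. By the second, the harmonic function $\log(|Q_t|^2/\eta)$ is at most $C\delta/\sigma$ on the indicated disc. It is nonnegative at the center, so its gradient there is at most $C/\sigma$ in norm. This is (c). □

Fix a smooth nonincreasing $\chi_0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$
\chi(z):=\chi_0(|z-1|/\delta),\qquad \kappa(\theta):=\tfrac12\cot(\theta/2),
$$
so that $\kappa'=-|z-1|^{-2}$. If $q\in T_n$ and $q(0)=0$, then $q\kappa\in T_n$. If also $q'(0)=0$, then $q\kappa'\in T_n$. We now localize the polynomial $(t\kappa)'$ without raising its degree.

**Lemma 3.2.** *In the setting of Lemma 3.1 there is a function $R$ such that $\chi\,(t\kappa)'+tR\in T_n$,*
$$
|R|\le\frac{C}{\sigma(\delta+|\theta|)}\quad(|\theta|\le\pi),\qquad |R'|\le\frac{C}{\sigma\theta^2}\quad(3\delta\le|\theta|\le\pi).
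$$

*Proof.* Taking real parts in Lemma 3.1(c) gives
$$
\sum_j(\delta+d_j)^{-2}\le C/(\sigma\delta). \tag{6}
$$
In particular, at most $C\delta/\sigma$ indices have $d_j\le4\delta$. Put
$$
\ell_j:=\frac{d}{d\theta}\log|z-z_j|^2=-2\operatorname{Im}\frac{z}{z-z_j},\qquad \chi_j:=\chi(z_j),\qquad S:=\sum_j(1-\chi_j)\ell_j ,
$$
where terms with $\chi_j=1$ are read as zero. The numbers $(1-\chi_j)/(1-z_j)$ and $1/(1+\delta-z_j)$ differ by at most $C\delta(\delta+d_j)^{-2}$. So Lemma 3.1(c) and (6) give $|S(0)|\le C/\sigma$.

Each $t\ell_j$ belongs to $T_n$ and vanishes at $0$, and $t'=\sum t\ell_j$. Hence $t\kappa\big(S(0)+\sum\chi_j\ell_j\big)+t\kappa'$ belongs to $T_n$. It equals $\chi(t\kappa)'+tR$ with
$$
R:=\kappa\Big[S(0)+\sum_j(\chi_j-\chi)\ell_j\Big]+(1-\chi)\kappa' .
$$
We estimate the bracket using $|\ell_j|\le2|z-z_j|^{-1}$ and $|\ell_j'|\le2|z-z_j|^{-2}$.

For $|\theta|\le\delta/2$ it equals $S(0)-S(\theta)$, which is $O(|\theta|/(\sigma\delta))$ by (6).

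For $\delta/2\le|\theta|\le3\delta$ it is $O(1/\sigma)$. Indeed, each term with $d_j\le4\delta$ is $O(1/\delta)$, since $\chi$ has Lipschitz constant $C/\delta$. Also $\sum_{d_j>4\delta}\ell_j(\theta)=S(0)+O(1/\sigma)$ by (6).

For $|\theta|\ge3\delta$ it equals $S(0)+\sum\chi_j\ell_j$. This sum has at most $C\delta/\sigma$ nonzero terms, each of size $O(1/|\theta|)$ and with derivative $O(\theta^{-2})$.

Since $\sigma\le\delta$, the bounds on $R$ and $R'$ follow. □

## 4. Error bounds in the uniform norm

Assume that $N_1(f)\le1$, fix $0<\rho_0\le1$, and put
$$
\xi:=\sqrt{D_k}+\frac{\log n}{n}+\sup\{|h(\theta)|:\rho(\theta)<\rho_0\},
$$
the supremum of the empty set being zero. Constants in this section may depend on $\rho_0$, but not on $f$ or $n$.

Let $A$ be a large constant, to be chosen last. Let $\lambda$ be the least number such that $\lambda\ge A\xi$ and $x_n\le W_\lambda$. Put
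$$
W:=W_\lambda,\qquad t:=g_\lambda-p_n\ge0 .
$$
Then $t\in T_n$ and $x_n=We^{-t}$. By Lemma 2.2(a),
$$
f+\lambda/2\le W\le f+2\lambda,\qquad |W'|\le C .
$$
In particular $h\le2\lambda$, and (3) applies. We shall prove that $h\ge-C\lambda$ and that $\lambda=A\xi$.

Of the weight we use only $0\le\rho\le1$ and $|\rho'|\le1$, so we may translate any point to the origin. If $|h(0)|>\xi$, then $\rho\ge\rho_0/2$ for $|\theta|\le\rho_0/2$.

**Lemma 4.1.** *We have $h\ge-C\lambda$, with $C$ independent of $A$.*

*Proof.* Suppose $h(0)=-B\lambda$ with $B\ge32$. Then $m:=f(0)\ge B\lambda$ and $\eta:=t(0)\ge B\lambda/m$. Put $P=1+t/\eta$, and choose $\sigma$ with $M_P(\sigma)=100$. By (4), $\sigma\le C/n\le C\lambda$, and the zeros of $Q_P$ satisfy $\sum\sigma^2/d_j^2\le50$.

The identity in (5) now gives $3\le P(\theta)P(-\theta)\le5$ for $|\theta|\le c\sigma$. Since $P\ge1$, we have $\sqrt3\le P\le5$ on at least half of this interval. On that set, for small $c$, we have $t\ge\eta/2$, $f\ge m/2$, $\rho\ge\rho_0/2$, and $q:=|F_{P,\sigma}|^2\ge c$. There,
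$$
h\le(f+2\lambda)e^{-B\lambda/(2m)}-f\le2\lambda-B\lambda/8\le-B\lambda/16 .
$$
Everywhere $q\le C\omega_\sigma(1+t/\eta)$. Using (2) and (3), and splitting the integral at $|\theta|=m/2$, we get
$$
cB\lambda\sigma\le\int h^-q\,d\mu=\int h^+q\,d\mu
\le C\lambda\sigma+\frac C\eta\Big(\frac{\lambda^2\sigma}{m}+\frac{\lambda\sigma^2}{m}\Big)\le C\lambda\sigma .
$$
Thus $B\le C$. □

For the next two lemmas **suppose that $\lambda>A\xi$**. By minimality $t$ has a zero, which we place at $0$. Then $h(0)\ge\lambda/2>\xi$. Also $t\not\equiv0$, since $\int h\,d\mu=0$. Put $m:=f(0)$. By (3) and the Cauchy–Schwarz inequality,

$$
\int|ht|\,\frac{y}{y+|\theta|}\,d\mu\le C\big(\xi^2+\xi\sqrt{\lambda y}\big)\qquad(y>0). \tag{7}
$$

Let $c_0\le1$ be a small constant, to be chosen before $A$. Define the decreasing functions
$$
\tau(y):=\frac{\lambda}{m+y+\lambda},\qquad \beta(y):=1+\frac{c_0\lambda}{m+y},\qquad \eta(y):=\tau(y)\beta(y)^2 .
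$$
Since $h\ge\lambda/2-Wt$,

$$
h(\theta)\ge\lambda/4\quad\text{whenever }|\theta|\le y\text{ and }t(\theta)\le\tau(y)/16. \tag{8}
$$

**Lemma 4.2.** *If $c_0$ is small enough, and $A$ is large enough in terms of $c_0$, then $m>0$, and $\delta:=\rho_0m/10$ satisfies $M_t(\delta/2)\ge1600\,\eta(\delta)$.*

*Proof.* Let $y>0$ solve $M_t(y)=\eta(y)$. Since $M_t(y)/y^2$ is nondecreasing, it suffices to show that $y\le\rho_0m/800$. Suppose not, so that $m+y\le Cy$. Write $\tau,\beta,\eta$ for the values at $y$, and put $w=y/(4\beta)$.

For $0<\theta\le\min\{w,\rho_0/2\}$, (5) shows that $t\le M_t(\theta)\le\tau/16$ at one of the points $\pm\theta$. Let $G$ be the set of these points. On $G$ we have $h\ge\lambda/4$ by (8), and hence $\Phi\ge c\lambda^2/(f+\lambda)$.

Note that $D_n\le\xi^2$ and $D_n\le\int\Phi(f,1)\,d\mu\le2\pi$, so $D_n\le C\xi$. If $w>\rho_0/2$, integration over $G$ gives $\lambda^2\le C(1+\lambda)D_n\le C\xi^2+C\lambda\xi$, which is false for large $A$. So $w\le\rho_0/2$, and integration over $G$ gives
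$$
\frac{y^2}{4(y+\lambda)}\le w\le CA^{-2}(y+\lambda).
$$
Hence $y\le C\lambda/A$. For large $A$, therefore, $\beta$ is as large as we please, and
$$
\lambda w\ge y^2/(8c_0),\qquad \eta\ge c\,c_0^2\lambda^2/y^2 .
$$

Now
$$
2F_{t,y}-F_{t,2y}=\frac{2y^2}{(1+y-z)(1+2y-z)}+O\big(\sqrt{\omega_yt/\eta}\big),
$$
and the first term has modulus comparable to $\omega_y$. So $q:=|2F_{t,y}-F_{t,2y}|^2$ satisfies $q\le C(\omega_y^2+\omega_yt/\eta)$. Also $q\ge c$ on $G$, where $t/\eta\le\beta^{-2}$. Since $h^-\le f\le m+|\theta|$, (2) and (7) give
$$
\frac{c\,y^2}{c_0}\le\int h^+q\,d\mu=\int h^-q\,d\mu\le Cy^2+\frac{Cy^2}{c_0^2A}.
$$
The constants do not depend on $c_0$ or $A$, so this is a contradiction. □

We may therefore apply Lemmas 3.1 and 3.2 with this $\delta$ and with $\eta=\eta(\delta)$. From now on write $\tau=\tau(\delta)$, $\beta=\beta(\delta)$, and
$$
w:=\frac\sigma\beta,\qquad Z:=\frac{\lambda\tau}{w},\qquad U:=[-4\delta,4\delta].
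$$
On $U$ we have $f\asymp m$, $W\asymp\lambda/\tau$ and $\rho\ge\rho_0/2$. Lemma 3.1(a) reads

$$
t(\theta)\le C\tau\theta^2/w^2\qquad(|\theta|\le\sigma). \tag{9}
$$

**Lemma 4.3.** *For a suitable fixed $c_0$ and all large $A$,*
$$
Y:=\int|ht\kappa'|\,d\mu\le CZ,\qquad
\mathcal E:=\int\chi|\kappa'|\,W(1-e^{-t}-te^{-t})\,d\mu\ge cZ .
$$

*Proof.* Take $q$ from Lemma 3.1(b). By (8) and (9), $hq\ge c\lambda$ for $|\theta|\le cw$. Since $\omega_\sigma\le\sigma^2|\kappa'|$, (2) gives
$$
c\lambda w\le\int h^-\omega_\sigma\omega_\delta\,d\mu+\sigma^2Y/\eta .
$$
If $\beta\ge2$, then $\lambda w\ge m\sigma/(2c_0)$. The integral is at most $Cm\sigma$, because $f\omega_\delta\le Cm$, so for small $c_0$ it can be absorbed on the left.

If $\beta<2$, note that wherever $h<0$,
$$
t\ge\log(W/f)\ge c\lambda/(f+\lambda)\ge c\tau\omega_\delta .
$$
The integral is then at most $C\sigma^2Y/\tau\le C\sigma^2Y/\eta$.

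In both cases $Y\ge cZ$. We now fix $c_0$ and allow constants to depend on it. Since $\tau\beta\asymp\lambda/m$ and $\sigma\le C/n\le C\lambda/A$,

$$
Z\asymp\frac{\lambda^2}{\sigma\delta},\qquad \frac\lambda\delta\le\frac{CZ}{A}. \tag{10}
$$

As $t\kappa'\in T_n$, (2) gives $Y=2\int h^+t|\kappa'|\,d\mu$. By (3) and $h\le2\lambda$,
$$
Y\le C\lambda\int_{-\delta}^{\delta}\frac{\min\{t,\tau\}}{\theta^2}\,d\theta+\frac{C\lambda}{\delta}.
$$
With (9) and (10), this proves $Y\le CZ$.

Since $Y\ge cZ$, the last integral is also at least $c\tau/w$ for large $A$. By (9), a small enough interval $|\theta|\le c'w$ contributes at most half of this amount. The Cauchy–Schwarz inequality on the rest gives
$$
\int_{-\delta}^{\delta}\frac{\min\{t,\tau\}^2}{\theta^2}\,d\theta\ge\frac{c\tau^2}{w}.
$$
Finally $1-e^{-t}-te^{-t}\ge c\min\{t,1\}^2$ and $W\asymp\lambda/\tau$, so $\mathcal E\ge cZ$. □

**Theorem 4.4.** *If $N_1(f)\le1$, then $\|h\|_\infty\le C\xi$, where $C$ depends only on $\rho_0$.*

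*Proof.* By Lemma 4.1 it suffices to rule out $\lambda>A\xi$. Assuming this inequality, we show that $\mathcal E\le CA^{-1/2}Z$, which contradicts Lemma 4.3 for large $A$.

Insert the polynomial of Lemma 3.2 in (2), and put $\psi=\chi\rho$. Using $ht'=W(1-e^{-t})'-ft'$, integrate by parts. No boundary term arises at $0$, since $t=O(\theta^2)$. The result is

$$
\mathcal E=\int\kappa\big[(\psi W)'(1-e^{-t})-(\psi f)'t\big]\,d\theta-\int htR\,d\mu. \tag{11}
$$

Also, by (3),
$$
K:=\int_U|ht|\,d\mu\le C\xi^2+C\lambda\xi\sqrt{\delta/m}\le C\lambda^2/A .
$$

*The first integral in (11).* The integrand is supported in $U$, where $|(\psi f)'|\le C$ and $|(\psi W)'|\le C(1+\lambda/m)$. On $U$ we have
$$
t\le C(\lambda+|ht|)/m .
$$
Indeed, if $x_n\ge f/2$, then $t\le(W-x_n)/x_n\le C\lambda/m$ by Lemma 4.1, and otherwise $|h|\ge f/2$. Use this bound for $|\theta|>w$, and (9) for $|\theta|\le w$. Since $1-e^{-t}\le\min\{t,1\}$, the integral is at most
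$$
C\int_U\frac{t+(\lambda/m)\min\{t,1\}}{|\theta|}\,d\theta
\le\frac{C\lambda}{m}\log\frac{e\delta}{w}+\frac Cm\sqrt{YK}.
$$
Now $\delta/w\le(1+\lambda)/\sigma$, $\sigma\le\min\{1,C/n\}$ and $\lambda\ge A(\log n)/n$. By (10), the first term divided by $Z$ is at most
$$
C\frac\sigma\lambda\Big(\log\frac e\sigma+\log(1+\lambda)\Big)\le\frac CA+C\sqrt{\frac\sigma\lambda}\le CA^{-1/2}.
$$
The second term divided by $Z$ is at most $C\sqrt{K\sigma/(m\lambda^2)}\le CA^{-1/2}$.

*The second integral in (11).* If $\delta\le\lambda$, it is $O(Z/A)$ by Lemma 3.2, (7) and (10).

Suppose $\delta>\lambda$. With a smooth cutoff write $R=R_0+R_1$, where $R_0$ is supported in $U$ and $R_1$ vanishes on $[-3\delta,3\delta]$. Both are bounded by $C/(\sigma\delta)$, and $\|R_1'\|_2\le C\sigma^{-1}\delta^{-3/2}$. The contribution of $R_0$ is at most $CK/(\sigma\delta)\le CZ/A$.

Put $R_2=J_n*R_1\in T_k$, so that $\|R_1-R_2\|_2\le C\|R_1'\|_2/n$. By (3),
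$$
\int|ht|\,|R_1-R_2|\,d\mu\le\frac{C}{\sigma\delta}\Big(\xi^2+\frac\xi n\sqrt{\lambda/\delta}\Big)\le\frac{C\xi^2}{\sigma\delta}.
$$
Finally $(g_\lambda-p_k)R_2\in T_n$. So (2) and Lemma 2.1(a) give
$$
\Big|\int htR_2\,d\mu\Big|=\Big|\int h(p_k-p_n)R_2\,d\mu\Big|\le\frac{CD_k}{\sigma\delta}\le\frac{C\xi^2}{\sigma\delta}.
$$
Both bounds are $O(Z/A^2)$, which completes the proof. □

## 5. The trigonometric and algebraic moment problems

**Trigonometric moments.** Multiplying $\bar x$ by a positive constant multiplies $x_n$ and $D_n$ by that constant. Theorem 4.4 with $\rho\equiv\rho_0=1$ therefore gives our main result.

**Theorem 5.1.** *In the trigonometric problem, inequality (1) holds with an absolute constant for every nonnegative, nonzero, $2\pi$-periodic Lipschitz $\bar x$.*

**Corollary 5.2.** *For every such $\bar x$ we have $\|x_n-\bar x\|_\infty=o(n^{-1/2})$. If $1\le\alpha<2$ and $N_\alpha(\bar x)<\infty$, then*
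$$
\|x_n-\bar x\|_\infty\le C_\alpha N_\alpha(\bar x)\,n^{-\alpha/2}\qquad(n\ge2).
$$

*Proof.* Combine Theorem 5.1 with Lemma 2.2. □

*Note.* If $\bar x$ is Lipschitz and strictly positive, Lemmas 2.1(a) and 2.2(a) give $D_k=O(n^{-2})$. Then (1) improves the rate $o(n^{-1/2})$ of [3] to $O(n^{-1}\log n)$.

**Algebraic moments.** Here it remains to control the last term of $\xi$. We return to the variable $s\in[0,1]$ and write $f=\bar x$.

**Lemma 5.3.** *If $f\ge0$ is Lipschitz on $[0,1]$ and $f(0)>0$, then $x_n\to f$ uniformly on some interval $[0,b]$, $b>0$.*

*Proof.* Choose $b\le1/3$ with $f>0$ on $[0,3b]$, and put $\ell=\log(x_n/f)$ there. By Lemma 2.2(b),

$$
\int_0^{3b}\min\{\ell^2,|\ell|\}\,ds\le CD_n=o(1/n). \tag{12}
$$

Suppose the lemma fails. By (12) and continuity, there are $\varepsilon\in(0,1)$ and, for infinitely many $n$, points $a=a_n\in(0,b]$ with $|\ell(a)|=\varepsilon$. Fix a small $\delta\in(0,b)$. The constants $c,C$ below do not depend on $\delta$, although the $o(1)$ terms may. For this proof put
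$$
\chi(s)=\chi_0(|s-a|/\delta),\qquad \kappa(s)=\frac{s}{s-a},\qquad v=p_n-p_n(a),\qquad y=x_n(a).
$$
Since $\kappa v$ is a polynomial of degree at most $n$, we have $\int h(\kappa v)'=0$.

We first show that $\int(1-\chi)h(\kappa v)'\to0$. The function $\psi=(1-\chi)\kappa$ is smooth on $\mathbb R$, with bounds uniform in $a$. Regard $\tilde p_n$ from Lemma 2.2(b) as a polynomial in $s$, and put $u=p_n-\tilde p_n$. By Lemma 2.1(a), $\int|hu|=o(1/n)$. If $u\ne0$ has zeros $\zeta_j$, each $u/(s-\zeta_j)$ is orthogonal to $h$. Therefore
$$
\Big|\int hu'\psi\Big|=\Big|\sum_j\int hu\,\frac{\psi(s)-\psi(\operatorname{Re}\zeta_j)}{s-\zeta_j}\,ds\Big|\le n\|\psi'\|_\infty\int|hu|\to0 .
$$
Markov's inequality gives $\|\tilde p_n'\|_\infty=O(n^2\log n)$. By Jackson's theorem, $\psi$ is within $O(n^{-3})$ of a polynomial of degree at most $k$. Hence $\int h\tilde p_n'\psi\to0$. Finally $\|h\|_1\le C\sqrt{D_n}$, so $\int|hv|\le\int|hu|+O(\log n)\|h\|_1\to0$. These three limits prove the claim.

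Next put $H=x_n-y-fv=\Phi(f,x_n)-\Phi(f,y)$. Direct differentiation gives
$$
h(\kappa v)'=(\kappa H)'+\kappa f'v+\kappa'\,\Phi(x_n,y).
$$
The function $\kappa H$ is Lipschitz and vanishes at $0$, and $\chi'\kappa\le0$. Multiply by $\chi$ and integrate by parts. Since $D_n\to0$, we obtain

$$
a\int\chi\,\frac{\Phi(x_n,y)}{(s-a)^2}+\int|\chi'\kappa|\,\Phi(f,y)=\int\chi\kappa f'v+o(1). \tag{13}
$$

Let $\Omega=[s_1,s_2]:=[\max\{0,a-2\delta\},a+2\delta]$. If $\delta\le c\varepsilon$, then $|\log(y/f)|\ge\varepsilon/2$ on $\Omega$. By (12), $|\ell|\le\varepsilon/4$ on at least half of $[a,a+n^{-1/2}]$ for large $n$. Also $\kappa\ge1$ for $s>a$. So the left side of (13) is at least $c\varepsilon^2(a\sqrt n+1)$.

On $\Omega$ we have $|v|\le|\ell|+C$. With $r=v/(s-a)$, the right side is therefore at most $C\delta+Ca\int_\Omega|r|+o(1)$. Bernstein's inequality for a primitive of $r$ gives
$$
|r(s)|\sqrt{(s-s_1)(s_2-s)}\le n\int_\Omega|r| .
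$$
Hence the interval $|s-a|\le a\delta/(8n)$ carries at most half of $\int_\Omega|r|$. Outside it, $a/|s-a|$ has supremum at most $8n/\delta$ and squared $L_2$ norm at most $16n/\delta$. Thus (12) yields
$$
a\int_\Omega|r|\le Ca\log(16n/a)+o(1)\le Ca\log n+o(1).
$$
We arrive at
$$
c\varepsilon^2(a\sqrt n+1)\le C\delta+Ca\log n+o(1).
$$
This is false for large $n$ if $\delta$ is a small enough multiple of $\varepsilon^2$. □

**Theorem 5.4.** *In the algebraic problem, let $\bar x\ge0$ be Lipschitz on $[0,1]$, with $\bar x(0)>0$ and $\bar x(1)>0$. Then $x_n\to\bar x$ uniformly on $[0,1]$.*

*Proof.* By Lemma 5.3 and symmetry, convergence is uniform near both endpoints. Choose $\rho_0$ so that the set where $\rho=2\sqrt{s(1-s)}<\rho_0$ lies in these neighborhoods. Then $\xi\to0$, and Theorem 4.4 applies after scaling. □

## 6. Sharpness

In each example we choose the estimate $e^p$ first, and then construct a density with the same moments.

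We use two facts. First, if $\phi\ge0$ is smooth, $K$ is a positive integer and $0<\epsilon\le1$, then

$$
\big\|(\log(\epsilon+\phi^K))^{(j)}\big\|_\infty\le C_j\,\epsilon^{-j/K}\qquad(j\ge1), \tag{14}
$$

because every derivative of $\log(1+u^K)$ is bounded for $u\ge0$. Second, suppose a sequence of functions has $j$th derivatives $O(n^{C+j/2})$ for every $j$. Then its Fourier (or Chebyshev) tails beyond degree $n$ are smaller than any power of $1/n$ in every $C^r$ norm, by repeated integration by parts. We call such errors *negligible*.

**Theorem 6.1.** *In the trigonometric problem, for $1\le\alpha<2$ and all large $n$,*
$$
\sup\{\|x_n-\bar x\|_\infty:\ \bar x\ge0,\ 0<N_\alpha(\bar x)\le1\}\asymp n^{-\alpha/2},
$$
*with constants depending only on $\alpha$.*

*Proof.* The upper bound is Corollary 5.2. For the lower bound, fix a smooth $\phi\ge0$ equal to $1$ on $[-1,1]$ and to $0$ for $2\le|\theta|\le\pi$. Put $\epsilon=n^{-\alpha}$ and $W=\epsilon+\phi^8$.

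Let $G$ be the outer function with $|G|^2=W$, so that $G^{\pm1}$ have only nonnegative frequencies. The conjugate of a smooth function $g$ is bounded by $C\|g'\|_\infty$. Hence (14) gives
$$
|(G^{\pm1})^{(j)}|\le C_jn^{j/2}|G|^{\pm1}.
$$
Fix a smooth real $\zeta\ne0$ supported where $\phi=0$. Split it as $\zeta_++\zeta_-$, with positive and nonpositive frequencies respectively. The nonzero Hardy function $\zeta_+$ cannot vanish throughout $(-1,1)$. Define
$$
u=\sqrt\epsilon\,\operatorname{Re}\big(e^{in\theta}\zeta_-/\overline G\big),\qquad
h=-\sqrt\epsilon\,\operatorname{Re}\big(e^{in\theta}\zeta_+G\big).
$$
Then $h$ is orthogonal to $T_n$, and $\|h\|_\infty\ge c\sqrt\epsilon$ for large $n$. To see the latter, note that $|G|\ge1$ on $[-1,1]$ and the phase of $G$ has derivative $O(n^{1/2})$. Since $\zeta_-/\overline G$ has only nonpositive frequencies, $\log W+u$ differs negligibly from some $p\in T_n$.

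Set $\bar x=e^p-h$. Up to a negligible error,
$$
\bar x-W=\sqrt\epsilon\,\operatorname{Re}(e^{in\theta}\zeta G)+W(e^u-1-u).
$$
We have $|G|=\sqrt\epsilon$ on the support of $\zeta$, and $|u^{(j)}|\le Cn^j\sqrt{\epsilon/W}$. After multiplying $\zeta$ by a small constant, it follows that $\|(\bar x-W)^{(j)}\|_\infty\le\frac12\epsilon n^j$ for $j=0,1,2$ and large $n$. Thus $\bar x>0$, $N_\alpha(\bar x)\le C$, and $x_n=e^p$. Dividing by $C$ gives the result. □

**Theorem 6.2.** *In each of the following cases there is a density $\bar x\ge0$ with $\sup_n\|x_n\|_\infty=\infty$.*

(a) *The moments are trigonometric, and $\bar x$ is periodic, Hölder continuous of every order below one, and zero only at $0$.*

(b) *The moments are algebraic, and $\bar x$ is Hölder continuous of every order below one and zero only at $1/2$.*

(c) *The moments are algebraic, and $\bar x\in C^\infty[0,1]$ is zero only at $0$.*

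*Proof.* Call the original variable $y$. In the three cases put $s=\sin^2(y/2)$, $s=(2y-1)^2$ and $s=y$, and consider densities that are functions of $s$. By symmetry, matching the moments of $1,s,\dots,s^n$ matches all original moments through degree $n$, $2n$ and $n$, respectively. For this proof let $\mu$ be the image of $dy$ on $[0,1]$. Its density is bounded below, and is comparable to $s^{\nu-1}$ near $0$, where $\nu=1/2$ in (a) and (b), and $\nu=1$ in (c).

Let $X_0$ be the set of smooth $F(s)\ge0$ that vanish near $0$. Let $X$ be its closure in the Fréchet space $\bigcap_{\alpha<1}C^\alpha$ in (a) and (b), or $C^\infty$ in (c), with norms taken in $y$. For each integer $M\ge2$, the functions positive on $[1/M,1]$ form an open dense subset of $X$.

Consider the nonzero functions in $X$ for which some estimate exceeds $M$ at $s=0$. They form an open set, because the map from $p$ to the moments of $e^p$ has positive definite Jacobian. By Baire's theorem it suffices to show that this set is dense.

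After adding a small multiple of $e^{-1/(s-b)}\mathbf 1_{s>b}$, with $b$ small, we need only approximate $F\in X_0$ such that $\{F>0\}=(b,1]$ and all roots $F^{1/K}$ are smooth. Fix $0<\alpha<1$ and an integer $r\ge1$. We approximate in $C^\alpha$ in (a) and (b), and in $C^r$ in (c).

*Step 1: an estimate with a spike.* Choose $\phi_0\ge0$ supported in $[0,b/2]$, with $\phi_0(0)=2M$ and with smooth roots of all orders. Put $B=3r+1$ and $n=2k+1$. By (14) with $K=2B$, some polynomial $g$ of degree at most $n$ differs negligibly from $\log(n^{-B}+F+\phi_0)$.

Let $\mathcal T$ be the Chebyshev polynomial of degree $k$ for $[b,1]$, with maximum modulus one there. Put
$$
\Theta=n^{-B}s\,\mathcal T^2,\qquad x=e^{g-\Theta},\qquad \Lambda=\mathcal T(0)^2\asymp e^{n\Gamma(b)},
$$
where $\Gamma(b)=\operatorname{arccosh}\frac{1+b}{1-b}$. Then $x(0)\to2M$.

By Markov's inequality, $\Theta\to0$ in $C^r[b,1]$. The zeros of $\Theta$ are at distance at least $cn^{-2}$ from $[b/4,b]$. On that interval, therefore,
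$$
|\Theta^{(j)}|\le Cn^{3j}\Theta,\qquad |(e^{-\Theta})^{(j)}|\le Cn^{3j}e^{-\Theta/2}\qquad(j\le r).
$$
Moreover $e^g=O(n^{-B})$ in $C^r[b/2,b]$, and $\Theta\ge e^{cn}$ on $[1/n,b/2]$. Hence $x\to F$ in $C^r[b/4,1]$. On $[0,1/n]$ we have $\Theta\asymp n^{-B}\Lambda s$. With $\chi(s)=\chi_0(4s/b)$, it follows that
$$
\mathfrak m:=\int\chi x\,d\mu\le\Lambda^{-\nu+o(1)} .
$$

*Step 2: spreading the spike.* Choose $1/2<\gamma<1/(1+\alpha)$ in (a) and (b), and $0<\gamma<1/(r+1)$ in (c). In all cases $1-\nu<\gamma<1$. Put $l=\Lambda^{-\gamma}$. Let $\varphi\ge0$ be a multiple of a fixed smooth function of $s/l$, supported in $[l,2l]$, with $\int\varphi\,d\mu=\mathfrak m$. In the required norm, $\varphi$ is $O(\mathfrak m\,l^{-(1+\alpha)/2})$ in (a) and (b), and $O(\mathfrak m\,l^{-r-1})$ in (c). So it tends to zero.

The function $h_1=\chi x-\varphi$ has integral zero, and $\Theta\ge e^{cn}$ on $[l,b/2]$. For $\deg q\le n$, Markov's inequality on $[0,1]$ gives

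$$
\Big|\int h_1q\,d\mu\Big|\le\|q'\|_\infty\int s(\chi x+\varphi)\,d\mu\le\Lambda^{-\nu-\gamma+o(1)}\|q\|_\infty . \tag{15}
$$

*Step 3: restoring the moments.* Take $b'\in(b,1)$ and a smooth $\psi\ge0$ supported in $(b,1]$ and equal to $1$ on $[b',1]$. Let $q_*$ be the polynomial of degree at most $n$ satisfying
$$
\int\psi q_*q\,d\mu=\int h_1q\,d\mu\qquad(\deg q\le n).
$$
Write $\|\cdot\|$ for the maximum norm on $[b',1]$. Markov's inequality gives $\int\psi q_*^2\,d\mu\ge cn^{-2}\|q_*\|^2$. Chebyshev's extremal property gives $\|q_*\|_\infty\le e^{n\Gamma(b')}\|q_*\|$. Taking $q=q_*$ in (15), we find
$$
\|q_*\|\le\Lambda^{-\nu-\gamma+o(1)}e^{n\Gamma(b')} .
$$
By the same extremal property, passing from $[b',1]$ to $[b,1]$ costs a factor $e^{n\varepsilon}$, where $\varepsilon\to0$ as $b'\downarrow b$. Since $\nu+\gamma>1$, we can fix $b'$ so that $q_*$ is exponentially small on $[b,1]$. Then $\psi q_*\to0$ in $C^r$.

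Finally put $F_n=(1-\chi)x+\varphi+\psi q_*$. For large $n$ it is nonnegative, since $x\to F>0$ uniformly on the support of $\psi$. So $F_n\in X_0$, and $F_n\to F$ in the required norm. Its moments of $1,s,\dots,s^n$ agree with those of $x$. Thus $x$ is a best entropy estimate of $F_n$, and $x(0)>M$ for large $n$. □

## References

[1] A. R. Barron and C.-H. Sheu, *Approximation of density functions by sequences of exponential families*, Ann. Statist., 19 (1991), pp. 1347–1369.

[2] J. M. Borwein and W. Huang, *Uniform convergence for moment problems with Fermi–Dirac type entropies*, Z. Oper. Res., 40 (1994), pp. 239–252.

[3] J. M. Borwein and A. S. Lewis, *Convergence of best entropy estimates*, SIAM J. Optim., 1 (1991), pp. 191–205.

[4] P. Borwein and A. S. Lewis, *Moment-matching and best entropy estimation*, J. Math. Anal. Appl., 185 (1994), pp. 596–604.

[5] Y. Chen and M. E. H. Ismail, *Ladder operators and differential equations for orthogonal polynomials*, J. Phys. A, 30 (1997), pp. 7817–7829.

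[6] P. Constantin and V. Vicol, *Nonlinear maximum principles for dissipative linear nonlocal operators and applications*, Geom. Funct. Anal., 22 (2012), pp. 1289–1321.

[7] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975), pp. 146–158.
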